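# Zero false discoveries without a sparsity constraint: the Noise Collector on random scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Noise Collector appends random columns to a linear system and minimizes a weighted $\ell_1$-norm, so that the added unknowns absorb noise of unknown strength. Its guarantee against false discoveries allows $O(\sqrt N)$ sources when there are $N$ measurements and $K\ge 2N$ unknowns. We remove this restriction for random scenes. Let the measurement matrix be any real matrix with unit columns, coherence $o(1/\ln K)$ and norm $O(\sqrt{K/N})$. Let the signal have independent, identically distributed symmetric entries, and let the noise be white and Gaussian. We prove that a Gaussian collector with $O(N)$ columns makes no false discoveries with probability tending to one, whatever the number of sources, their amplitudes and the noise level. The weight depends on none of these. Every reported sign is correct, no amplitude is overestimated, and every source above an explicit level is found. For larger collectors, and for the Lasso tuned to a known noise level, we obtain the same conclusions with up to order $N/\ln K$ sources of arbitrary strength.

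---

Consider data
$$b=\mathcal A\rho+e\in\mathbb R^N,$$
where $\mathcal A$ has $K>N$ columns $a_j$ of unit length and the strength of the noise $e$ is unknown. Moscoso, Novikov, Papanicolaou and Tsogka [1] proposed to image the sources, that is, the nonzero entries of $\rho$, by solving
$$(\rho_\tau,\eta_\tau)=\arg\min_{x,\eta}\big(\tau\|x\|_1+\|\eta\|_1\big)\quad\text{subject to}\quad \mathcal Ax+\mathcal C\eta=b. \tag{1}$$
The random $N\times\Sigma$ matrix $\mathcal C$ is the *Noise Collector*. Their central result is that, with high probability, $\rho_\tau$ has no false discoveries at any noise level. It allows at most $1/(3\mu)$ sources, where $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. By the Welch bound, this number is $O(\sqrt N)$ when $K\ge2N$.

An observer who does not know the noise level seldom knows the number of sources, and cannot count those hidden by the noise. We show that, for random scenes, this number does not need to be known or even bounded.

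**Main Results.** Limits are taken as $N\to\infty$, and anything not declared fixed may depend on $N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We assume throughout that $\rho$, $e$ and $\mathcal C$ are independent, and that:

- **(A)** $\mathcal A$ is real and deterministic, $\mu\ln K\to0$, and $\|\mathcal A\|\le c_1\sqrt{K/N}$ for a fixed $c_1\ge1$. Tight frames have $c_1=1$.
- **(B)** The entries $\rho_j$ are independent with a common symmetric law, and $e\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The law and $\sigma$ are otherwise arbitrary. The expected number of sources is $M=K\,\mathbb P(\rho_1\ne0)$.
- **(C)** The entries of $\mathcal C$ are independent $\mathcal N(0,1/N)$ variables, and $2N\le\Sigma\le e^N$.

The size of the collector enters through two numbers. For a standard normal $Z$, define $\nu$ and $\omega$ by
$$\mathbb P(|Z|>\nu)=N/\Sigma,\qquad \omega=\mathbb E\big[(Z-\nu)^2\mid Z>\nu\big].$$
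Then $\nu>2/3$ and $\omega\le\min(2/3,\,2/\nu^2)$, and $\nu\sim\sqrt{2\ln(\Sigma/N)}$ for large $\Sigma/N$. We put $\Lambda=\tau\nu$.

**Theorem 1 (Zero false discoveries):** There is an absolute constant $C_0$ with the following property. Fix $c_0>c_1$ and choose $\tau$ so that
$$\Lambda=(c_0+C_0/\nu)\sqrt{2\ln K}. \tag{2}$$
Suppose that either

(i) $\Sigma=O(N)$, with no condition on $M$, or

(ii) $\limsup\Lambda^2M/N<1$.

Then, with probability tending to one, (1) has a unique solution, and for every $j$ the $j$th entry of $\rho_\tau$ lies between $0$ and $\rho_j$. In particular, $\operatorname{supp}\rho_\tau\subseteq\operatorname{supp}\rho$.

In case (i) there may be many more sources than measurements. Case (ii) covers the sizes $\Sigma=N^\beta$ used in [1]. For those sizes and a tight frame, taking $c_0$ close to one allows $M$ to be any fixed fraction of $N/(2\ln K)$.

To describe which sources are found, let $\psi(x)=\max(-1,\min(1,x))$ and
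$$\chi(\lambda)=\frac{\sigma^2}{\lambda^2}+\frac KN\,\mathbb E\,\psi(\rho_1/\lambda)^2 .$$
This is the power per measurement of the noise and the scene, in units of $\lambda^2$, after all amplitudes have been clipped at $\lambda$.

**Theorem 2 (Bright sources are found):** Keep the assumptions of Theorem 1 and fix $\varepsilon_0>0$. If $\Lambda^2\chi(\lambda)\le1-\omega-\varepsilon_0$, then $\|\rho_\tau-\rho\|_\infty\le2\lambda$ with probability tending to one. In particular, the support and signs are recovered exactly, with probability tending to one, if all nonzero amplitudes exceed
$$\frac{2\Lambda\sigma}{\sqrt{1-\omega-\varepsilon_0-\Lambda^2M/N}}$$
and the expression under the root is positive.

**Theorem 3 (A smaller weight creates phantoms):** If $\rho=0$ and $\Lambda\le c\sqrt{2\ln K}$ for a fixed $c<1$, then $\rho_\tau\ne0$ with probability tending to one.

Thus, for a tight frame, a weight calibrated on pure noise serves for all scenes in Theorem 1 after multiplication by $c_0+C_0/\nu$. This factor is arbitrarily close to one when $c_0$ is close to one and $\Sigma/N$ is a large constant.

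The proof also gives a result for the Lasso, which minimizes $\frac12|b-\mathcal Ax|^2+\lambda\|x\|_1$.

**Theorem 4 (The Lasso with no minimum amplitude):** Assume (A) and (B). Suppose $\lambda=O(\sigma\sqrt{\ln K})$ and $\limsup 2c_1^2\chi(\lambda)\ln K<1$. Then, with probability tending to one, the Lasso solution is unique, and for every $j$ its $j$th entry lies between $0$ and $\rho_j$ and within $2\lambda$ of $\rho_j$.

For a tight frame and fixed $\varepsilon>0$, this applies with $M\le(1-2\varepsilon)N/(2\ln K)$ and $\lambda=\sigma\sqrt{2\ln K/\varepsilon}$.

**Motivation.** An image of a complicated scene should be allowed to miss sources, but it should not invent them. The coherence conditions of Fuchs [2], Tropp [3] and [1] ensure this for every signal with $O(1/\mu)$ sources. Beyond that range, a deterministic incoherent matrix can have exceptional signals on which the Lasso fails [4, Section 2.1]. This is why we consider random scenes.

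The closest earlier result is that of Candès and Plan [4, Theorem 1.3]. Under hypotheses close to (A), with random positions and signs, they recover the support of order $N/\ln K$ sources. They require $\sigma$ to be known and every amplitude to exceed $8\sigma\sqrt{2\ln K}$. Chrétien and Darses [5] treat unknown $\sigma$, again with a minimum amplitude. The minimum amplitude is essential to these proofs. It forces the dual certificate to equal the true signs on the support, and these signs are independent. With weak sources, the certificate on the support is a nonlinear function of the whole scene.

For Gaussian $\mathcal A$ this difficulty disappears, because the columns outside the support are independent of the certificate. The threshold $N/(2\ln K)$ was identified in that setting by Wainwright [6]; see also Dossal et al. [7]. The square-root Lasso [8] is another way to avoid estimating $\sigma$. Thresholding $\mathcal A^Tb$ also avoids false discoveries on suitable deterministic frames [9], but its threshold grows with the total energy of the scene. In Theorem 2 a very bright source costs no more than one of amplitude $\lambda$.

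Our proof has two main steps. We compare the law of the Noise Collector solution with that of a Lasso whose data carry extra Gaussian noise. We then show that Gaussian noise keeps the nonlinear certificate balanced. The extra noise is what the Gaussian min-max theorem [10] suggests, although that theorem compares optimal values and does not resolve a single false pixel. We compute densities instead. The Lasso density is a form of Zhou's formula [11], and the Kac–Rice formula has been applied to convex estimators, at exponential accuracy, in [12]. Lemma 3 adapts the decoupling approach to random subdictionaries [13].

## The Noise Collector as a Lasso with added noise

We first solve (1) using only a submatrix $B$ of $\mathcal A$, and then check that the other columns are not needed. Call $B$ *admissible* if it has $m=O(N/\ln K)$ columns and $\|B^TB-I\|=o(1)$. We allow $m=0$. Put $Q=(B^TB)^{-1}$ and $H=Q-I$, and write $b=By+b^\perp$ with $B^Tb^\perp=0$.

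Let $x$ be the image obtained from (1) with $B$ in place of $\mathcal A$. Its dual certificate $z$ maximizes $\langle b,z\rangle$ subject to $\|B^Tz\|_\infty\le1$ and $\|\mathcal C^Tz\|_\infty\le1/\tau$. The pair $(x,z)$ belongs to
$$\mathcal M=\{(x,z):B^Tz\in\partial\|x\|_1\}.$$

The Lasso for $B$ with data $b$ also gives a pair in $\mathcal M$, with $z=(b-Bx)/\lambda$. Its optimality conditions read
$$x=y-\lambda Qv,\qquad z=b^\perp/\lambda+BQv,\qquad v=v(y/\lambda), \tag{3}$$
where
$$v(u)=\arg\max_{\|v\|_\infty\le1}\Big(\langle u,v\rangle-\tfrac12\langle v,Qv\rangle\Big),\qquad\text{equivalently}\quad v=\psi(u-Hv). \tag{4}$$
Here $\psi$ acts on each coordinate. For fixed $b$, let $\mathbb P_{t,\lambda}$ be the law of the Lasso pair for the data $b+tg$, where $g\sim\mathcal N(0,I)$. Define
$$\hat\chi(\lambda)=\frac{|b^\perp|^2/\lambda^2+|\psi(y/\lambda)|^2}{N},\qquad h_b(\lambda)=\sum_d\min\Big(\frac d\lambda,\frac\lambda d\Big),$$
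where $d$ runs over $|b^\perp|,|y_1|,\dots,|y_m|$.

**Lemma 1:** Let $B$ be admissible, let $\Lambda\asymp\sqrt{\ln K}$, and fix $0<\varepsilon<1/2$. Let $\mathcal R_b$ be the set of $(t,\lambda)$ such that
$$\Big|\frac{\Lambda t}{\lambda\sqrt\omega}-1\Big|\le\varepsilon,\qquad \big|\Lambda^2\hat\chi(\lambda)-(1-\omega)\big|\le\varepsilon. \tag{5}$$
For almost every $b$ and every Borel set $E\subseteq\mathcal M$, the Noise Collector pair satisfies
$$\mathbb P\big((x,z)\in E\big)\le o(1)+N^{C_1}\iint_{\mathcal R_b}\mathbb P_{t,\lambda}(E)\,h_b(\lambda)\,\frac{dt}t\frac{d\lambda}\lambda ,$$
where $C_1$ is an absolute constant. Moreover, $\Lambda|z|/\sqrt N\to1$ in probability. Both statements are uniform in $b$ and $E$.

The second condition in (5) says that the collector selects $\lambda$ from the data. The first says that it adds noise of size $t\approx\lambda\sqrt\omega/\Lambda$. When $\Sigma=O(N)$, this is of order $\lambda/\sqrt{\ln K}$, however small $\sigma$ is.

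## Noise keeps the certificate balanced

The correlation of an unused column with $z$ contains a linear form in $v$. The map $v(\cdot)$ is Lipschitz, but a nonconvex Lipschitz function of random signs need not concentrate. The next Lemma gives concentration when the effect of each sign on the other coordinates is no larger than a multiple of the noise.

**Lemma 2:** Let $Q=I+H$ be symmetric and let $R$ be a matrix with the same number of rows. Suppose that $\|H\|,\|R\|,s\le\delta\le1/2$ with $s>0$, and that every column of $H$ and $R$ has length at most $\beta s$. Let
$$u=x+R\epsilon+sQ^{1/2}\xi ,$$
where the $|x_i|$ are fixed, the signs of the $x_i$ and the entries of $\epsilon$ are independent uniform signs, and $\xi$ is an independent standard Gaussian vector. Then $v=v(u)$ satisfies, for all vectors $w$ and all $q\ge2$,
$$\|\langle w,v\rangle\|_{L^q}\le C\sqrt q\,|w|,\qquad \|\langle w,v-\psi(x)\rangle\|_{L^q}\le C\delta\big(\sqrt q\,|w|+q\|w\|_\infty\big),$$
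where $C$ depends only on $\beta$.

To apply this, we split the scene into bright and faint pixels. Take a deterministic $\lambda_0$ with $\chi(\lambda_0)=O(1/\ln K)$, fix $0<\varepsilon<1$, and set
$$S=\{i:|\rho_i|>\varepsilon\lambda_0\},\qquad B=\mathcal A_S,\qquad w_j=\big(\langle a_i,a_j\rangle\mathbf 1_{i\ne j}\big)_{i\in S}.$$

**Lemma 3:** Each of the following statements depends only on the magnitudes $|\rho_i|$ and holds with probability tending to one.

(a) The matrix $B$ is admissible, $\max_{j\le K}|w_j|^2=O(1/\ln K)$, and $\|B^T\mathcal A_{S^c}\operatorname{diag}(\rho_{S^c})\|=o(\lambda_0)$.

(b) For a given even Borel function $f:\mathbb R\to[0,1]$ with $K\,\mathbb Ef(\rho_1)=O(N/\ln K)$,
$$\sum_if(\rho_i)=K\,\mathbb Ef(\rho_1)+o\Big(\frac N{\ln K}\Big),\qquad \max_j\sum_{i\ne j}\langle a_i,a_j\rangle^2f(\rho_i)\le c_1^2\frac KN\mathbb Ef(\rho_1)+o\Big(\frac1{\ln K}\Big).$$

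Lemmas 2 and 3 give a formula for the Lasso at every pixel.

**Lemma 4:** Condition on magnitudes that satisfy Lemma 3(a). Let $\lambda\ge\lambda_0$ and $s/\lambda\asymp1/\sqrt{\ln K}$. Let $(x,z)$ be the Lasso pair for $B$ with data $\mathcal A\rho+s\xi$, where $\xi$ is an independent standard Gaussian vector, and extend $x$ by zero outside $S$. Then
$$Y_j:=\frac{x_j-\rho_j}\lambda+\langle a_j,z\rangle=\frac s\lambda\langle a_j,\xi\rangle+\sum_{i\ne j}\langle a_i,a_j\rangle\psi(\rho_i/\lambda)+r_j, \tag{6}$$
where, for every fixed $k$ and large $N$, $\mathbb P(\max_j|r_j|>\varepsilon)\le K^{1-k}$, uniformly in $s$ and $\lambda$.

## Application to imaging

Consider a thinned array that records $N$ Fourier coefficients of a real scene with $K$ pixels, where $K$ is an odd prime. Let the frequencies form a symmetric set $\Omega\subset\mathbb Z_K\setminus\{0\}$. Real and imaginary parts give a real tight frame with
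$$\langle a_i,a_j\rangle=\frac1N\sum_{k\in\Omega}e^{2\pi\mathrm ik(i-j)/K}.$$
Assumption (A) then says only that the highest sidelobe is $o(1/\ln K)$. For example, if $\Omega$ is a multiplicative subgroup containing $-1$, Gauss sums give $\mu\le\sqrt K/N$. This deterministic array qualifies when $N/(\sqrt K\ln K)\to\infty$.

Suppose the scene has on average $M_1$ bright sources, together with any number of faint ones of expected total energy $\mathcal E$. Then $\chi(\lambda)\le(\sigma^2+\mathcal E/N)/\lambda^2+M_1/N$. With probability tending to one, a collector with $O(N)$ columns and the weight (2) reports no empty pixel. It also finds every source brighter than
$$2\Lambda\sqrt{\frac{\sigma^2+\mathcal E/N}{1-\omega-\varepsilon_0-\Lambda^2M_1/N}},$$
provided the denominator is positive. None of $\sigma$, $\mathcal E$ and $M_1$ is supplied to the method.

Remark 1: In the proof of Theorem 1, every reported pixel has $|\langle a_j,z\rangle|=1$. Their number is therefore at most $|B^Tz|^2\le(1+o(1))N/\Lambda^2$. On a crowded scene the method withholds discoveries, possibly all of them. This is consistent with the trade-off between false and true discoveries at linear sparsity [14].

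Remark 2: The results are asymptotic. Unlike the guarantee in [1], they concern random rather than worst-case signals. Our collector has Gaussian columns, whereas [1] normalizes them to unit length. We do not treat normalized or circulant collectors, complex amplitudes, or coherent grids. We also do not know whether Theorem 1 holds for arbitrary $M$ when $\Sigma=N^\beta$.

## Proofs

We write $\phi$ for the standard normal density and $\phi^n_t$ for the density of $\mathcal N(0,t^2I_n)$. The Welch bound $\mu^2\ge(K-N)/(N(K-1))$ and (A) imply $\ln K=o(\sqrt N)$.

**Proof of Lemma 1:** Put $\Gamma=\sqrt N\,\mathcal C$ and $\kappa=\sqrt N/\tau$. After rescaling $\eta$, we minimize $\|x\|_1+\kappa\|\eta\|_1$ subject to $Bx+\Gamma\eta=b$. The collector's dual constraint is $\|\Gamma^Tz\|_\infty\le\kappa$.

Almost surely, any $N$ columns of $[B\,|\,\Gamma]$ are independent and no $N+1$ dual constraints are active together. Hence, for almost every $b$, the primal and dual solutions are unique and the primal solution has exactly $N$ nonzero entries. In this proof, exponents $C$ are absolute constants.

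*Step 1: The Lasso density.* Up to null sets, $\mathcal M$ is a union of cells indexed by the support $T$ and the signs of $x$. On a cell, $Bx$ varies in the range of $B_T$, and $z$ varies in a translate of $L=\ker B_T^T$. Put $l=\dim L=N-|T|$. We give the cell the product of the Lebesgue measures of $Bx$ and $z$.

Let $r=b-Bx$. Since $b+tg=Bx+\lambda z$, the law $\mathbb P_{t,\lambda}$ has density
$$f_{t,\lambda}(x,z)=\lambda^l\phi_t^N(\lambda z-r). \tag{7}$$

*Step 2: The collector density.* Write $\hat z=z/|z|$, $\alpha=\kappa/|z|$, and $r=r_\parallel\hat z+r_\perp$ with $r_\perp\perp z$. On a given cell, $l$ collector columns are active. There are $2^l\binom\Sigma l$ choices of these columns and their signs. Fix one, and absorb the signs into the columns. We obtain an $N\times l$ Gaussian matrix $W$ with coefficients $\eta\in\mathbb R_+^l$.

We integrate over $b$ with Lebesgue measure. Given $W$, the change of variables $b=Bx+W\eta$ has Jacobian $|\det P_LW|$, where $P_L$ is the projection onto $L$. The vector $z$ is the zero of $W^Tz-\kappa\mathbf 1$ on its translate of $L$.

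By the Kac–Rice formula [15, Theorems 6.2 and 6.4], an expectation over this zero is an integral in $z$ of the expectation conditional on $W^Tz=\kappa\mathbf 1$. The integrand is weighted by a second factor $|\det P_LW|$ and by the density $(\phi(\alpha)/|z|)^l$ of $W^Tz$ at $\kappa\mathbf 1$. The inactive columns satisfy their constraints with probability $\mathbb P(|Z|<\alpha)^{\Sigma-l}$.

Under the conditioning, the columns of $W$ are $\alpha\hat z$ plus independent standard Gaussian vectors in $z^\perp$. Thus $r=W\eta$ has $r_\parallel=\alpha\|\eta\|_1$, and $r_\perp$ has density $\phi_t^{N-1}$ with $t=|\eta|$.

Write $\eta=\|\eta\|_1p$, and let $dp$ be the uniform probability on the simplex. Then $d\eta=\|\eta\|_1^{l-1}\,d\|\eta\|_1\,dp/(l-1)!$. We now change variables from $(\|\eta\|_1,r_\perp)$ back to $b$. For almost every $b$, the density of $(x,z,p)$ on $\{r_\parallel>0\}$ is
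$$F=U\Big(\frac{r_\parallel}{\alpha|z|}\Big)^l\frac{J}{r_\parallel}\,\phi_t^{N-1}(r_\perp),\qquad t=\frac{r_\parallel|p|}\alpha, \tag{8}$$
where
$$U=\binom\Sigma l\mathbb P(|Z|<\alpha)^{\Sigma-l}(2\phi(\alpha))^l,\qquad J=\frac{\mathbb E\big[(\det P_LW)^2\mid W^Tz=\kappa\mathbf 1,\ W\eta=r\big]}{(l-1)!}.$$

To bound $J$, use an orthonormal basis of $\mathbb R^l$ whose first vector is $\eta/t$ and whose first two vectors span a plane containing $\mathbf 1$. The first column of $P_LW$ is then $P_Lr/t=P_Lb/t$. The others are independent Gaussian vectors with covariance at most $I$. All are centered except the second, whose mean has length at most $\alpha\sqrt l$. Writing the determinant as a product of successive heights, we get
$$J\le\frac{|P_Lb|^2}{t^2}\,\frac{(l-1+\alpha^2l)(l-2)!}{(l-1)!}\le(1+2\alpha^2)\frac{|P_Lb|^2}{t^2}. \tag{9}$$

*Step 3: Comparison of the densities.* Put $\theta=r_\parallel/t=\alpha/|p|$, so that $\alpha\le\theta\le\alpha\sqrt l$. Define $\gamma>0$ and $\lambda$ by
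$$\gamma(\theta+\gamma)=l,\qquad \lambda|z|=t(\theta+\gamma).$$
Then $\lambda z-r=t\gamma\hat z-r_\perp$, and (7) and (8) give
$$\frac F{f_{t,\lambda}}=\sqrt{2\pi}\,\frac J\theta\,U\Big(\frac\gamma{l|p|}\Big)^le^{\gamma^2/2}.$$

The exponential factors are controlled by a probability density. Draw $\Sigma$ standard normals. Record the number $l$ that exceed $\alpha$ in absolute value, and the vector $p$ of their overshoots, normalized to have sum one. The density of $(l,p)$ is
$$D_\alpha(l,p)=\frac U{(l-1)!\,|p|^l}\int_0^\infty \zeta^le^{-\theta\zeta-\zeta^2/2}\,\frac{d\zeta}\zeta .$$
The interval $[\gamma e^{-1/l},\gamma]$ contributes at least $\gamma^le^{-l+\gamma^2/2}/(el)$ to the integral. Since $l!\le e\sqrt l\,(l/e)^l$, it follows that
$$F\le C\sqrt N\,\frac J\theta\,D_\alpha(l,p)\,f_{t,\lambda}(x,z). \tag{10}$$

*Step 4: Averaging the parameters.* With probability $1-o(1)$, all columns of $\Gamma$ have length at most $4\sqrt N$ and its least singular value is at least $\sqrt\Sigma/4$. Since $\alpha=\|\Gamma^T\hat z\|_\infty$, we may restrict (8) to the region
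$$1/4\le\alpha\le4\sqrt N,\qquad |P_Lb|\le|r|\le4Nt.$$
There we also have $N^{-C}\le\lambda/t\le N^C$.

Admissibility gives $|P_Lb|^2\asymp|b^\perp|^2+|y_{T^c}|^2$. Thus $|P_Lb|$ is within a factor $O(\sqrt N)$ of one of the numbers $d$ in the definition of $h_b$. By (9), $J/\theta\le N^Ch_b(\lambda)$.

Decrease $\lambda$ and increase $t$, each by a factor of at most $e^{1/N^2}$. Since $\gamma/(\theta+\gamma)\ge(1+\alpha)^{-2}>N^{-2}$, the length $|\lambda z-r|$ does not increase. So $f_{t,\lambda}$ and $h_b$ each lose at most a factor of two. Averaging (10) over these changes and integrating over $(x,z,p)$, we obtain
$$\mathbb P\big((x,z)\in E\big)\le o(1)+N^{C_1}\iint\mathbb E_{t,\lambda}\Big[\mathbf 1_E\int_\Pi D_\alpha(l,p)\,dp\Big]h_b(\lambda)\,\frac{dt}t\frac{d\lambda}\lambda. \tag{11}$$
Now $t$ and $\lambda$ are free variables with $N^{-C}\le\lambda/t\le N^C$, and $\Pi$ is the set of $p$ for which $\lambda|z|/t=(1+O(N^{-2}))(\theta+\gamma)$.

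The inner integral is at most one, and $\int h_b\,d\lambda/\lambda\le2(m+1)$. The outer measure in (11) therefore has polynomial mass, uniformly in $b$. We may discard any contribution to the expectation that is uniformly smaller than every power of $1/N$.

*Step 5: Locating the parameters.* Below, $\approx$ means equality up to a fixed relative error that can be chosen as small as we wish.

We have $l=(1-o(1))N$. Unless $\alpha\approx\nu$, the binomial probability $\int D_\alpha(l,p)\,dp$ is exponentially small in $N$. We may thus assume $\alpha\approx\nu$, that is, $|z|\approx\sqrt N/\Lambda$. This also proves the last assertion of the Lemma.

Let $m_k(\alpha)=\mathbb E[(Z-\alpha)^k\mid Z>\alpha]$. Given $l$, the overshoots multiplied by $\alpha$ are independent and stochastically dominated by a standard exponential variable. Their moments $\alpha^km_k(\alpha)$ are positive and continuous in $\alpha$, and tend to $k!$ at infinity. Their first two empirical moments therefore concentrate with superpolynomially high probability.

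Integration by parts gives $m_2(\nu)+\nu m_1(\nu)=1$. So we may assume
$$\theta\approx\frac{\sqrt N\,\nu m_1(\nu)}{\sqrt{m_2(\nu)}}=(1-\omega)\sqrt{N/\omega},\qquad \theta+\gamma=\frac{\theta+\sqrt{\theta^2+4l}}2\approx\sqrt{N/\omega}.$$
On $\Pi$ this gives $\Lambda t/\lambda\approx\sqrt\omega$, which is the first condition in (5).

For such $(t,\lambda)$, apply (3) to $b+tg$, and let $g^\perp$ be the component of $g$ orthogonal to the range of $B$. Outside an event of probability $O(e^{-c\sqrt N})$,
$$|QB^Tg|=o(\sqrt N),\qquad |b^\perp+tg^\perp|^2=(1+o(1))(|b^\perp|^2+t^2N).$$
By (4), $|v-\psi(y/\lambda)|\le\|H\|\sqrt m+(t/\lambda)|QB^Tg|=o(\sqrt N/\Lambda)$. Hence
$$\frac{\Lambda^2|z|^2}N=(1+o(1))\Big(\Lambda^2\hat\chi(\lambda)+\frac{\Lambda^2t^2}{\lambda^2}\Big)+o(1).$$
The left side is close to one, so the second condition in (5) follows. All contributions to (11) from outside $\mathcal R_b$ have now been discarded. $\Box$

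**Proof of Lemma 2:** The map $v$ is odd and 2-Lipschitz. Let $I(u)=\{i:|v_i(u)|<1\}$. The sets on which $I$ and $v_{I^c}$ are constant are convex and finite in number. On each of them,
$$v_I=Q_{II}^{-1}(u_I-Q_{II^c}v_{I^c}). \tag{12}$$

Put $F(u)=\langle w,v(u)\rangle$ and $\bar F=\mathbb E_\xi F(u)$. Both have mean zero by symmetry. Gaussian concentration gives $\|F-\bar F\|_{L^q}\le C\delta\sqrt q\,|w|$. For a function $G$ of independent signs, we use the moment inequality [16]
$$\|G-\mathbb EG\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_k(\Delta_kG)^2\Big)^{1/2}\Big\|_{L^q},\qquad q\ge2, \tag{13}$$
where $\Delta_kG$ is the change in $G$ when the $k$th sign is reversed.

*Reversing $\epsilon_k$.* This moves $u$ along the column $R_k$ by a distance of at most $2\beta s$. The Gaussian likelihood ratio of each intermediate shift has second moment bounded in terms of $\beta$. By the Cauchy–Schwarz inequality,
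$$(\Delta_k\bar F)^2\le C\,\mathbb E_\xi\langle\nabla F(u),R_k\rangle^2 .$$
The sum over $k$ is at most $C\delta^2|w|^2$.

*Reversing $x_i$.* This may move $u$ by far more than $s$, so the same argument does not apply. However, the other coordinates feel the change only through $v_i\in[-1,1]$.

Let $H_i$ be column $i$ of $H$ with its diagonal entry deleted. Let $v^{(i)}$ and $I^{(i)}$ denote $v$ and $I$ for the matrix $Q$ with row and column $i$ deleted. Then
$$v_{-i}(u)=v^{(i)}\big(u_{-i}-v_i(u)H_i\big).$$
For real $y$, define
$$X_i(y)=\langle w_I,Q_{II}^{-1}Q_{Ii}\rangle\quad\text{with } I=I^{(i)}(u_{-i}-yH_i),\qquad X_i^*=X_i(v_i(u)).$$
By (12), the derivative of $\langle w_{-i},v^{(i)}(u_{-i}-yH_i)\rangle$ is $-X_i(y)$ at all but finitely many $y$. If $\tilde u$ denotes $u$ after the reversal, then
$$\Big|\Delta_i\bar F-w_i\,\mathbb E_\xi\big[v_i(\tilde u)-v_i(u)\big]\Big|\le d_i:=\int_{-1}^1\mathbb E_\xi|X_i(y)|\,dy. \tag{14}$$
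We claim that, for every configuration of signs,
$$\sum_id_i^2\le C\delta^2|w|^2. \tag{15}$$

First consider the $X_i^*$. They are computed from the sets $I\setminus\{i\}$ for one common set $I=I(u)$. Let $\tilde w=Q_{II}^{-1}w_I$, extended by zero. For $i\notin I$ we have $X_i^*=(H\tilde w)_i$. For $i\in I$, put $I'=I\setminus\{i\}$. The relation $w_{I'}=Q_{I'I'}\tilde w_{I'}+Q_{I'i}\tilde w_i$ gives
$$X_i^*=(H\tilde w)_i+\big(Q_{iI'}Q_{I'I'}^{-1}Q_{I'i}-H_{ii}\big)\tilde w_i .$$
In both cases $|X_i^*|\le|(H\tilde w)_i|+2\delta|\tilde w_i|$. Therefore $\sum_i(X_i^*)^2\le36\delta^2|w|^2$.

To obtain (15), it now suffices to show that
$$\mathbb E_\xi|X_i(y)|\le C\big(\mathbb E_\xi(X_i^*)^2\big)^{1/2}\qquad\text{for }|y|\le1. \tag{16}$$
This is trivial if $H_i=0$. Otherwise, since $Q\succeq I/2$, we can write $u=u'+(s\zeta/2)H_i/|H_i|$, where $\zeta$ is standard normal and independent of $u'$, and $H_i$ is padded with a zero in position $i$.

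Condition on $u'$, and put $k=2|H_i|/s\le2\beta$. There is a single function $f$ such that
$$X_i(y)=f(\zeta-ky),\qquad X_i^*=f(T(\zeta)),\qquad T(\zeta)=\zeta-kv_i(u).$$
The map $T$ is 2-Lipschitz and satisfies $|T(\zeta)-\zeta|\le k$, so it is onto. A change of variables gives
$$\mathbb E_\zeta f(T(\zeta))^2\ge\frac12\int f(p)^2\phi(|p|+k)\,dp .$$
On the other hand,
$$\big(\mathbb E_\zeta|f(\zeta-ky)|\big)^2\le\int f(p)^2\phi(|p|+k)\,dp\int\frac{\phi(p+ky)^2}{\phi(|p|+k)}\,dp .$$
The last integral is bounded in terms of $\beta$. Averaging over $u'$ proves (16), and hence (15).

*Conclusion.* Since $|v_i|\le1$, the estimates (13)–(15) prove the first inequality of the Lemma.

For the second, put $\Xi=u-x-Hv$, so that $v=\psi(x+\Xi)$. By the first inequality, $\Xi$ is a centered sub-Gaussian vector with constant $C\delta$. For such a vector and any matrix $D$, the quadratic form bound of [17] gives
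$$\big\||D\Xi|\big\|_{L^q}\le C\delta\big(\|D\|_{\mathrm{HS}}+\sqrt q\,\|D\|\big).$$

Reversing $x_i$ changes $v$ by at most $4$ in norm, and hence changes $\Xi_i$ by at most $4\delta$. Thus $|v_i-\psi(x_i)|\le|\Xi_i|+4\delta$ both before and after the reversal, with $\Xi_i$ evaluated before it. For $G=\bar F-\langle w,\psi(x)\rangle$ and $D=\operatorname{diag}(w)$, the bounds above yield
$$\Big(\sum(\Delta G)^2\Big)^{1/2}\le C\delta|w|+2\,\mathbb E_\xi|D\Xi|,$$
where the sum is over all signs. Substitution in (13) completes the proof. $\Box$

**Proof of Lemma 3:** We use the matrix Chernoff bound [18] in the following form. Let $X_i$ be independent positive semidefinite matrices of size at most $K$, with $\|X_i\|\le R$. For every $\vartheta>0$,
$$\Big\|\sum X_i\Big\|\le\frac{e^\vartheta-1}\vartheta\Big\|\sum\mathbb EX_i\Big\|+\frac{2R\ln K}\vartheta \tag{17}$$
holds in expectation, and also with probability at least $1-1/K$.

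The first estimate in (b) is Chebyshev's inequality. For the second, let $X_i$ be diagonal with entries $f(\rho_i)\langle a_i,a_j\rangle^2\mathbf 1_{j\ne i}$. Then $R=\mu^2$ and $\|\sum\mathbb EX_i\|\le\|\mathcal A\|^2\,\mathbb Ef(\rho_1)$. Apply (17) with $\vartheta=\mu\ln K\to0$.

By Markov's inequality, $p=\mathbb P(i\in S)$ satisfies $Kp=O(N/\ln K)$. Apply (b) to the indicator that defines $S$. This gives $|S|=O(N/\ln K)$ and $\max_j|w_j|^2=O(1/\ln K)$, and the latter bound also holds in expectation.

Next, split $\{1,\dots,K\}$ into two parts by independent fair coins, and let $S_1,S_2$ be the corresponding parts of $S$. The average over splittings of $\mathcal A_{S_1}^T\mathcal A_{S_2}$, padded with zeros, is $(B^TB-I)/4$.

Fix a splitting and condition on $S_2$. Apply (17) to $X_i=\mathbf 1_{i\in S_1}(\mathcal A_{S_2}^Ta_i)(\mathcal A_{S_2}^Ta_i)^T$, with $e^\vartheta=\sqrt{\ln K}$. Here $\|\sum\mathbb EX_i\|\le p\|\mathcal A\|^2\|\mathcal A_{S_2}\|^2$, and $R$ has expectation $O(1/\ln K)$. For $\Delta=\mathbb E\|B^TB-I\|$ we obtain
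$$\Delta^2\le\frac{C(1+\Delta)}{\sqrt{\ln K}}+\frac C{\ln\ln K}.$$
Hence $\Delta\to0$, and $B$ is admissible with probability tending to one.

Finally, condition on $S$. For $i\notin S$, the variables $\rho_i^2/\lambda_0^2\le1$ are independent, with mean at most $2\,\mathbb E\psi(\rho_1/\lambda_0)^2$. Apply (17), with the same $\vartheta$, to $X_i=(\rho_i/\lambda_0)^2w_iw_i^T$. Both $R$ and $\|\sum\mathbb EX_i\|$ are $O(1/\ln K)$, so $\|\sum X_i\|=o(1)$. This is the last estimate in (a). $\Box$

**Proof of Lemma 4:** Put $n=(\mathcal A_{S^c}\rho_{S^c}+s\xi)/\lambda$. By (3),
$$v=v(\rho_S/\lambda+QB^Tn),\qquad \frac{\rho_S-x_S}\lambda=Q(v-B^Tn),\qquad z=n+BQ(v-B^Tn).$$
Take the inner product of the last identity with $a_j$, and note that $\psi(\rho_i/\lambda)=\rho_i/\lambda$ outside $S$. This gives (6) with
$$r_j=\langle w_j,v-\psi(\rho_S/\lambda)\rangle+\langle Hw_j,v\rangle-\langle w_j,QB^Tn\rangle .$$

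We apply Lemma 2 with noise parameter $s/\lambda$ and $R=QB^T\mathcal A_{S^c}\operatorname{diag}(|\rho_i|/\lambda)$. Column $i$ of $H$ is $-Qw_i$, and column $i$ of $R$ is $(|\rho_i|/\lambda)Qw_i$. By Lemma 3(a), all these columns have length $O(1/\sqrt{\ln K})=O(s/\lambda)$, and we may take $\delta=o(1)$.

The vector $QB^Tn$ is sub-Gaussian with constant $C\delta$. For $q=k\ln K$ we therefore have
$$\|r_j\|_{L^q}\le C\delta\big(\sqrt q\,|w_j|+q\mu\big)=o(1).$$
Markov's inequality gives $\mathbb P(|r_j|>\varepsilon)\le e^{-q}$ for large $N$, and we sum over $j$. $\Box$

**Proof of Theorems 1 and 2:** Put $k=C_1+4$ and $C_0=\sqrt{8k}$. Fix a small $\varepsilon>0$. The function $\chi$ decreases continuously from $\infty$ to $0$, so we can define $\lambda_-<\lambda_+$ by
$$\Lambda^2\chi(\lambda_\mp)=1-\omega\pm2\varepsilon .$$
Take $\lambda_0=\lambda_-$. Condition on magnitudes for which Lemma 3(a) holds, and for which Lemma 3(b) holds for $\psi(\cdot/\lambda_-)^2$, $\psi(\cdot/\lambda_+)^2$ and their difference. The signs remain independent and uniform.

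Call a pair $(x,z)\in\mathcal M$ *good* if

- $|\langle a_j,z\rangle|<1$ for all $j\notin S$, and
- for all $j\in S$, $x_j$ lies between $0$ and $\rho_j$, and $|x_j-\rho_j|\le2\lambda_+$.

Suppose the Noise Collector pair for $B$ is good. Then $z$ is dual optimal for the full problem (1). By complementary slackness, every solution of (1) vanishes outside $S$, and so equals the unique restricted solution. Outside $S$ we have $|\rho_j|\le\varepsilon\lambda_-$. Also, $\lambda_+$ is at most the number $\lambda$ of Theorem 2 when $2\varepsilon\le\varepsilon_0$. Both Theorems thus follow if the pair is good with probability tending to one. The last assertion of Theorem 2 then follows from $\chi(\lambda)\le\sigma^2/\lambda^2+M/N$.

A Lasso pair with $\lambda_-\le\lambda\le\lambda_+$ is good whenever
$$\max_j|Y_j|<1-\varepsilon. \tag{18}$$
Indeed, for $j\notin S$ we have $\langle a_j,z\rangle=\rho_j/\lambda+Y_j$. For $j\in S$ we have $x_j-\rho_j=\lambda(Y_j-\langle a_j,z\rangle)$, where $\langle a_j,z\rangle\in[-1,1]$ equals the sign of $x_j$ if $x_j\ne0$.

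*Step 1: An event for the data.* Let $n_0=\mathcal A_{S^c}\rho_{S^c}+e$. Then $y=\rho_S+QB^Tn_0$, and $b^\perp$ is the component of $n_0$ orthogonal to the range of $B$. Lemma 3(a) gives
$$\mathbb E|B^Tn_0|^2=o(\lambda_-^2N/\ln K).$$
The variable $|n_0|^2/\lambda_-^2$ has mean $(N\sigma^2+|\rho_{S^c}|^2)/\lambda_-^2$ and, by Lemma 3(b), variance $O(N)$. Since $\sqrt N=o(N/\ln K)$, with probability tending to one
$$\Lambda^2\hat\chi(\lambda_\pm)=\Lambda^2\chi(\lambda_\pm)+o(1),\qquad |b^\perp|+|y-\rho_S|\le N\lambda_- . \tag{19}$$

Define
$$Z_j(\lambda)=\frac{\langle a_j,e\rangle}\lambda+\sum_{i\ne j}\langle a_i,a_j\rangle\psi(\rho_i/\lambda),\qquad \ell=\frac{\sqrt{2\ln K}}\Lambda=\frac1{c_0+C_0/\nu}.$$
By Lemma 3(b), $Z_j(\lambda_-)$ is sub-Gaussian with variance proxy at most $c_1^2(1+3\varepsilon)/\Lambda^2$. A union bound shows that, with probability tending to one,
$$\max_j|Z_j(\lambda_-)|\le\ell c_1\sqrt{1+4\varepsilon}. \tag{20}$$
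Let $\mathcal G$ be the event that (19) and (20) hold. We restrict to $\mathcal G$ before applying Lemma 1, so the factor $N^{C_1}$ does not multiply $\mathbb P(\mathcal G^c)$.

*Step 2: Removing the dependence of the weight on $b$.* Let $\mathcal R$ be the set of $(t,\lambda)$ that satisfy $\lambda_-\le\lambda\le\lambda_+$ and the first condition in (5). Since $\hat\chi$ is nonincreasing, $\mathcal R_b\subseteq\mathcal R$ on $\mathcal G$.

By (19), each number $d$ in $h_b$ is either at most $2N\lambda_-$ or within a factor of two of the corresponding $|\rho_i|$. Thus, on $\mathcal G$,
$$h_b(\lambda)\le\bar h(\lambda):=\frac{2N^2\lambda_-}\lambda+2\sum_{i\in S}\min\Big(\frac{|\rho_i|}\lambda,\frac\lambda{|\rho_i|}\Big).$$
Neither $\mathcal R$ nor $\bar h$ depends on the signs or the noise. Moreover, $\iint_{\mathcal R}\bar h\,\frac{dt}t\frac{d\lambda}\lambda=O(N^2)$, however large $\lambda_+/\lambda_-$ is.

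Given $\rho$, the vector $b$ has a density, so Lemma 1 applies almost surely. By Fubini's theorem, the Noise Collector pair fails to be good with probability at most
$$o(1)+O(N^{C_1+2})\sup_{(t,\lambda)\in\mathcal R}\mathbb P\big(\mathcal G\text{ holds and (18) fails}\big). \tag{21}$$
The last probability refers to the Lasso with data $\mathcal A\rho+e+tg$, and is taken over the signs, $e$ and $g$.

*Step 3: The Lasso estimate.* Fix $(t,\lambda)\in\mathcal R$ and put $s^2=\sigma^2+t^2$. Then $s/\lambda=O(1/\Lambda)$, and we need the matching lower bound. In case (i), $\omega$ is bounded below, so $t/\lambda\ge c/\Lambda$. In case (ii),
$$\frac{\Lambda^2s^2}{\lambda^2}\ge\Big(1-\omega-2\varepsilon-\frac{\Lambda^2M}N\Big)+(1-\varepsilon)^2\omega\ge1-4\varepsilon-\frac{\Lambda^2M}N,$$
which is bounded below by a positive constant for small $\varepsilon$. In both cases Lemma 4 applies, and
$$Y_j=Z_j(\lambda_-)+\big(Z_j(\lambda)-Z_j(\lambda_-)\big)+\frac t\lambda\langle a_j,g\rangle+r_j .$$

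We have $(a-a')^2\le a^2-a'^2$ for $a\ge a'\ge0$. Together with Lemma 3(b), this shows that the second term has variance proxy at most
$$c_1^2\big(\chi(\lambda_-)-\chi(\lambda_+)\big)+o(1/\ln K)\le5c_1^2\varepsilon/\Lambda^2 .$$
The third term has variance at most $4\omega/\Lambda^2\le8/(\nu\Lambda)^2$. Hence, on $\mathcal G$ and outside an event of probability $5K^{1-k}$,
$$\max_j|Y_j|\le\ell\Big(c_1\sqrt{1+4\varepsilon}+c_1\sqrt{5\varepsilon k}+\frac{C_0}\nu\Big)+\varepsilon .$$
Since $c_0>c_1$ and $\ell$ is bounded below, the right side is less than $1-\varepsilon$ for small fixed $\varepsilon$. Finally, $K>N$ and $k=C_1+4$, so (21) tends to zero. $\Box$

**Proof of Theorem 3:** If $\rho_\tau=0$ is optimal for one weight, it is optimal for every larger weight. We may therefore assume $\Lambda=c\sqrt{2\ln K}$.

Let $z$ be the unique certificate of the problem with $m=0$. If the zero image is optimal in (1), then $\|\mathcal A^Tz\|_\infty\le1$. By rotation invariance, $z/|z|$ has the law of $g/|g|$, and Lemma 1 gives $|z|=(1+o(1))\sqrt N/\Lambda$ in probability.

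Slepian's inequality compares the $\langle a_j,g\rangle$ with standard normals of common correlation $\mu\to0$. It gives $\max_j\langle a_j,g\rangle\ge(1-o(1))\sqrt{2\ln K}$ with probability tending to one. Thus $\|\mathcal A^Tz\|_\infty\ge(1-o(1))/c>1$ with probability tending to one. $\Box$

**Proof of Theorem 4:** Apply Lemmas 3 and 4 with $\lambda_0=\lambda$ and $s=\sigma$. The hypotheses give $\sigma/\lambda\asymp1/\sqrt{\ln K}$. We have $Y_j=Z_j(\lambda)+r_j$, where $Z_j(\lambda)$ has variance proxy at most $c_1^2\chi(\lambda)+o(1/\ln K)$.

A union bound gives (18), for small fixed $\varepsilon$, with probability tending to one. The restricted pair is then good with $\lambda_\pm=\lambda$. Strict dual feasibility outside $S$ and the injectivity of $B$ make $x$ the unique solution of the full Lasso. $\Box$
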